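# The Price of Constant Parameters in Accelerated Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—The triple momentum method has worst-case relative error $\sqrt\kappa\,\rho^k$, where $\kappa$ is the condition number and $\rho=1-1/\sqrt\kappa$. We ask whether another method with constant parameters, of any memory, can avoid the factor $\sqrt\kappa$. None can. We first find the exact trade-off between constant and rate, a curve from gradient descent to triple momentum. We then show that $\sqrt\kappa\,\rho^k$ is asymptotically optimal even under arbitrary post-processing. Finally, we prove that every stable accelerated method with constant parameters needs a burn-in of order $\sqrt\kappa\ln\kappa$ iterations, and we determine it within a factor $\sqrt2$. Hence the optimal complexity $\mathcal O(\sqrt\kappa\ln(1/\epsilon))$ for reducing the distance to the minimizer requires time-varying parameters.**

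***Index Terms*—Optimization algorithms, lower bounds, robust control.**

## I. Introduction

Suppose we seek the minimizer $x_\star$ of $f\in\mathcal S_{m,L}$, the class of $m$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. Let $\kappa=L/m>1$ and $\rho=1-1/\sqrt\kappa$. Van Scoy, Freeman, and Lynch [1] tuned the recursion

$$\begin{aligned}\xi_{k+1}&=(1+\beta)\xi_k-\beta\xi_{k-1}-\alpha\nabla f(y_k)\\ y_k&=(1+\gamma)\xi_k-\gamma\xi_{k-1}\\ x_k&=(1+\delta)\xi_k-\delta\xi_{k-1}\end{aligned}\tag{1}$$

to obtain the triple momentum (TM) method, which has rate $\rho$. The constant in their bound grows like $\sqrt\kappa$ and costs $\sqrt\kappa\ln\sqrt\kappa$ extra iterations. In [1, Remark 1] this is described as a trade-off between constant and rate. What exactly is this trade-off, and can another constant-parameter method escape the extra iterations?

The rate itself is now understood. No first-order method improves on $\rho$ in high dimension [2], and exact rates are known for many momentum tunings [3], [4]. The time-varying method ITEM [5] has error at most $2\rho^k$, so lower bounds that apply to all first-order methods cannot explain the factor $\sqrt\kappa$.¹

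The closest work on constants is [6], which finds transients of size $\sqrt\kappa$ for the heavy-ball and Nesterov methods on quadratics. For Nesterov's method those transients disappear when it starts at rest. Time-invariant methods are also known to be suboptimal without strong convexity [7]. To our knowledge, no lower bound has separated all time-invariant methods from time-varying ones when $m$ and $L$ are known. This letter gives such bounds.

We use the performance estimation framework [8], [9]. Our triangular elimination of the multiplier matrix is the device that Grimmer, Jo, and Park [10] use to prove uniqueness of optimal methods for smooth convex functions.

Section II states the results and Section III proves them. Section IV gives an example, Section V concludes, and the Appendix proves two matrix lemmas.

*Notation:* Let $q=1/\kappa$. We identify a sequence $(T_k)$ with the series $T(z)=\sum_kT_kz^k$ and, on a finite horizon, with the lower triangular matrix $[T_{i-j}]$. The all-ones vector is $\mathbf 1$.

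¹The bound in [5] is $(1+qA_k)^{-1/2}$ with $A_0=0$, and the recursion there multiplies $\sqrt{1+qA_k}+\sqrt{qA_k}$ by at least $1/\rho$.

## II. Main Results

*Definition 1 (Time-Invariant Method):* Given real sequences $(a_i)_{i\ge1}$ and $(b_i)_{i\ge1}$, which may depend on $m$ and $L$, the queries and outputs are

$$y_k=x_0-\frac1L\sum_{j<k}a_{k-j}\nabla f(y_j),\qquad x_k=x_0-\frac1L\sum_{j<k}b_{k-j}\nabla f(y_j).\tag{2}$$

The worst-case error and the iteration complexity are

$$\epsilon_k=\sup_{f\in\mathcal S_{m,L},\ x_0\ne x_\star}\frac{\|x_k-x_\star\|}{\|x_0-x_\star\|},\qquad k_\epsilon=\min\{N:\epsilon_k\le\epsilon\text{ for all }k\ge N\}.$$

The method is *stable* if $\|y_k-x_\star\|\le C\|x_0-x_\star\|$ for all $f$, $x_0$, and $k$. The constant $C$ may depend on the method and on $\kappa$.

This covers (1) with $\xi_{-1}=\xi_0=x_0$, as well as methods with longer or infinite memory.

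*Definition 2:* For $\rho\le r\le\frac{\kappa-1}{\kappa+1}$, let $d=(\kappa-1)(1-r)$ and $\theta=2r/d$. The method TM($r$) starts from $y_0=x_0$ and iterates

$$\begin{aligned}x_{k+1}&=rx_k+(1-r)\big(y_k-\nabla f(y_k)/m\big)\\ y_{k+1}&=(1-\theta)\big(y_k-\nabla f(y_k)/L\big)+\theta x_{k+1}.\end{aligned}\tag{3}$$

Comparing transfer functions shows that this is (1) with

$$(\alpha,\beta,\gamma,\delta)=\Big(\frac{1+r}L,\ r(1-\theta),\ \frac{r(1-\theta)}{1+r},\ \frac{d-2r}{1+r}\Big).$$

At $r=\rho$ it is the TM method. At the other endpoint it is gradient descent with step $2/(L+m)$. A different interpolating family, designed for noise robustness, appears in [11].

*Theorem 1 (Exact Trade-Off):* Let $\rho\le r\le\frac{\kappa-1}{\kappa+1}$. If a time-invariant method has $\epsilon_k\le c\,r^k$ for all $k\ge1$, then

$$c\ \ge\ c(r):=\frac{\kappa(1-r)-1}{r}.$$

The method TM($r$) has $\epsilon_k=c(r)\,r^k$ for all $k\ge1$. In particular, the TM method has $\epsilon_k=\sqrt\kappa\,\rho^k$.

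One might hope to do better by ignoring the early iterates or by using a cleverer output. Neither helps.

*Theorem 2 (Optimality of the TM Constant):* Let the queries be as in (2). Let $x_k$ be any deterministic function of $k$, $x_0$, and $(y_j,f(y_j),\nabla f(y_j))_{j<k}$. Then

$$\liminf_{k\to\infty}\ \epsilon_k/\rho^k\ \ge\ \sqrt\kappa .$$

The remaining possibility is to accept a slower rate in exchange for a faster start. The next bound limits this at every horizon.

*Theorem 3 (Burn-In):* Let $\kappa>2$. Every stable time-invariant method satisfies

$$\sum_{k>N}\epsilon_k\ \ge\ \frac{\kappa-1}4\Big(1-\sqrt{2/\kappa}\Big)^N\qquad\text{for all }N\ge0 .$$

*Corollary 1:* Let $\kappa>2$.

(a) Suppose a stable time-invariant method has $k_\epsilon\le N+b\ln(1/\epsilon)$ for all $\epsilon\in(0,1)$, with $b>0$ and $N\ge0$ an integer. Then
$$N\ge\big(\sqrt{\kappa/2}-1\big)\ln\frac{\kappa-1}{4b}.$$

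(b) Fix $\epsilon\in(0,1)$. As $\kappa\to\infty$, every time-invariant method with $x_k=y_k$, even one tuned to this $\epsilon$, has
$$k_\epsilon\ge(1-o(1))\sqrt{(1-\epsilon)\kappa/2}\ \ln\sqrt\kappa .$$

**Table I.** Asymptotic constant, and leading term of the burn-in $N$ when $b=\mathcal O(\sqrt\kappa)$

| Method | $\liminf\epsilon_k/\rho^k$ | Burn-in |
|---|---|---|
| ITEM (time-varying) [5] | $\le2$ | $\le\sqrt\kappa\ln2$ |
| TM method [1] | $\sqrt\kappa$ | $\sqrt\kappa\ln\sqrt\kappa$ |
| Any stable time-invariant method | $\ge\sqrt\kappa$ | $\ge\sqrt{\kappa/2}\,\ln\sqrt\kappa$ |

*Remark 1:* By Corollary 1(a), no family of stable time-invariant methods achieves $k_\epsilon=\mathcal O(\sqrt\kappa\ln(2/\epsilon))$ uniformly in $\kappa$ and $\epsilon$. In [1, Table II] only the TM row has a term of order $\sqrt\kappa\ln\kappa$. When accuracy is measured relative to $\|x_0-x_\star\|$, Nesterov's constant-momentum method must have one too.

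## III. Analysis

### A. Change of Variables

Scale $f$ so that $L=1$ and $m=q$. Put $\sigma=x_0-x_\star$ and $e_k=x_k-x_\star$, and define $u_k,v_k$ by

$$y_k-x_\star=u_k+v_k,\qquad \nabla f(y_k)=u_k+qv_k .$$

Up to sign and scale, these are the signals $p_m$ and $p_L$ of [1]. With $a_0=b_0=0$, the recursion (2) is equivalent to

$$v=Y\sigma-Tu,\qquad e=E\sigma-Du,\tag{4}$$

where

$$T=\frac{1+a(z)}{1+qa(z)},\quad D=(1-qT)\,b(z),\quad Y=\frac{1-qT}{(1-q)(1-z)},\quad E=\frac{1-D/(\kappa-1)}{1-z}.\tag{5}$$

Thus $T_0=Y_0=E_0=1$ and $D_0=0$. Writing $\tau_k=T_0+\dots+T_k$, we have $Y_k=(1-q\tau_k)/(1-q)$. On $f(y)=qy^2/2$ we have $u=0$, so $|E_k|\le\epsilon_k$.

In these variables the interpolation theorem reads as follows.

*Lemma 1 [9, Th. 4]:* Vectors $\sigma,u_0,\dots,u_n$, with $v$ given by (4), arise from some $f\in\mathcal S_{q,1}$ if and only if there are numbers $\phi_0,\dots,\phi_n$ such that

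$$0\le\phi_i\le\langle u_i,v_i\rangle,\qquad \phi_i-\phi_j\le\langle u_i,v_i-v_j\rangle\qquad\text{for all }i,j.\tag{6}$$

The correspondence is $f(y_k)-f(x_\star)=\frac q2\|u_k+v_k\|^2+(1-q)\big(\phi_k+\frac12\|u_k\|^2\big)$.

We call such data a *trajectory*. By (6), $\|u_k\|\le\|y_k-x_\star\|$. If $\sigma=0$, the method never moves and $u=0$.

### B. The Trade-Off

*Proof of Theorem 1:* For the lower bound, let $z_\star=1/(1-q)<1/r$. Run the method from $x_0=1$ on the scalar function with

$$f'(y)=qy+(1-q)\min\{\max\{y,0\},1\}.$$

Then $\sigma=1$, $u_0=1$, and $0\le u_k\le1$. The series $e$ and $E$, and hence $D$, converge for $|z|<1/r$. Also $D(1)=\kappa-1>0$. There are two cases.

Suppose $D(z)=0$ for some $z\in(1,z_\star]$. Then (5) gives $E(z)=1/(1-z)\le1-\kappa$.

Otherwise $D>0$ on $[1,z_\star]$. The series $u=(E-e)/D$ has nonnegative coefficients and radius of convergence at least one. By Pringsheim's theorem, a finite radius of convergence is a singular point, so the radius exceeds $z_\star$. Hence $u(z_\star)\ge1$. Since $E(z_\star)=D(z_\star)+1-\kappa$, we obtain $e(z_\star)\le1-\kappa$.

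Both $E$ and $e$ have constant term one, so in either case

$$\kappa\le\sum_{k\ge1}\epsilon_kz_\star^k\le\frac{c\,r}{1-q-r}.$$

This is $c\ge c(r)$.

For the upper bound we use a Lyapunov function like those in [1], [11]. Let $\nu=(1-\theta)(1-q)=1-q\frac{1+r}{1-r}$. The range of $r$ gives $0\le\nu\le r^2$ and $d\ge2r$. Recursion (3) becomes

$$e_{k+1}=re_k-du_k\quad(k\ge0),\qquad v_k=\nu v_{k-1}+\theta e_k-u_k\quad(k\ge1).$$

By (6),

$$\phi_k-\nu\phi_{k-1}\le\langle u_k,v_k-\nu v_{k-1}\rangle=\theta\langle u_k,e_k\rangle-\|u_k\|^2 .$$

Since $\theta d=2r$, it follows for $k\ge1$ that

$$\|e_{k+1}\|^2+d^2\phi_k\le r^2\big(\|e_k\|^2+d^2\phi_{k-1}\big).$$

Initially $\phi_0\le\langle u_0,\sigma-u_0\rangle$, so

$$\|e_1\|^2+d^2\phi_0\le r^2\|\sigma\|^2+d(d-2r)\langle u_0,\sigma\rangle\le(d-r)^2\|\sigma\|^2 .$$

As $d-r=r\,c(r)$, we get $\epsilon_k\le c(r)r^k$. Equality holds on $f(y)=y^2/2$, where $v=0$, $e_1=(r-d)\sigma$, and $e_{k+1}=-re_k$ for $k\ge1$. ∎

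### C. Multipliers

A *multiplier* is a matrix $M$, indexed by $0,\dots,n$, with nonpositive off-diagonal entries and positive row and column sums. Every valid guarantee is certified by one. Below, a quadratic form is applied to vectors by replacing products with inner products.

*Lemma 2:* Let $Q$ be a quadratic form in $(u_0,\dots,u_n,\sigma)$ and let $\Lambda\ge0$. Suppose $\Lambda\min_k\phi_k<Q$ on every trajectory with $\sigma\ne0$. Then there is a multiplier $M$ with $\mathbf 1^\top M\mathbf 1\ge\Lambda$ and

$$u^\top M(Y\sigma-Tu)\le Q(u,\sigma)\qquad\text{for all }u\in\mathbb R^{n+1},\ \sigma\in\mathbb R .\tag{7}$$

Let $M_j$ be the submatrix on the indices $j,\dots,n$. Vectors on these indices are extended by zero. By the maximum principle (see [10, Lemma 2.4]), $M_j$ is invertible and $0\le(M_j^{-1})_{ik}\le(M_j^{-1})_{kk}$.

Let $\omega_j=1/(M_j^{-1})_{jj}$, and let $h^j\ge0$ be $\omega_j$ times the column of $M_j^{-\top}$ with index $j$. Then $h^j_j=1$. We use two consequences.

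- Any $w$ that vanishes below index $j$ and has $(M^\top w)_i=0$ for all $i>j$ equals $w_jh^j$.
- Since $T$ is unit lower triangular, $(h^j)^\top MTh^j=\omega_j$.

*Lemma 3:* If $\zeta\ge0$ and $M_j^\top w=\zeta$, then $\omega_jw_j^2\le2\,\zeta^\top w$.

Lemmas 2 and 3 are proved in the Appendix.

### D. The Asymptotic Constant

*Proof of Theorem 2:* We may assume the lower limit is finite.

*Step 1: Hiding the minimizer.* Take a trajectory with $\|\sigma\|=1$ and put $\lambda=\min_{k\le n}\phi_k$. In a new dimension choose $\Delta$ with $\|\Delta\|^2=\lambda(\kappa-1)^2/\kappa$. Keep the queries and gradients, and move the minimizer to $x_\star\pm\Delta$.

This adds $\pm\Delta/(\kappa-1)$ to each $u_i$ and $\mp\kappa\Delta/(\kappa-1)$ to each $v_i$. So $\langle u_i,v_i\rangle$ drops by $\lambda$, while $\langle u_i,v_i-v_j\rangle$ is unchanged. Thus (6) holds with $\phi_i-\lambda$.

Lemma 1 now gives two functions with minimum value zero and identical data at $y_0,\dots,y_n$, whose minimizers are $2\|\Delta\|$ apart. Hence

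$$\epsilon_{n+1}^2\ge\frac{\|\Delta\|^2}{1+\|\Delta\|^2}.\tag{8}$$

*Step 2: Identifying the queries.* We claim that

$$\tau_i=\kappa(1-\rho^{i+1})^2\qquad\text{for all }i\ge0.\tag{9}$$

The argument parallels [10, Lemma 3.4]. A related rigidity statement, for lag-one certificates as $\kappa\to\infty$, appears in [4].

By (8), there is a constant $K$ such that, for infinitely many $n$, all trajectories with $\sigma\neq0$ have $\min_{k\le n}\phi_k<K\rho^{2n}\|\sigma\|^2$. For these $n$, Lemma 2 gives a multiplier with $\mathbf 1^\top M\mathbf 1\ge\rho^{-2n}/K$ for which

$$|(u,\sigma)|^2:=\sigma^2-u^\top M(Y\sigma-Tu)$$

defines a seminorm.

For $-1\le k\le n$, let $p^k$ equal one at the indices up to $k$ and satisfy $(M^\top p^k)_i=0$ for $i>k$. Nonnegativity of $M_{k+1}^{-1}$ gives $0\le p^k\le\mathbf 1$. The sign pattern of $M$ then gives $\pi^k:=M^\top p^k\ge0$. Moreover,

$$p^k-p^{k-1}=\chi_kh^k\quad\text{with }\chi_k\in[0,1],\qquad \pi^k_k=\chi_k\omega_k .$$

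Put $\psi_k=(p^k,1-\kappa)$. For this pair $(Y\sigma-Tu)_i=-\kappa$ whenever $i\le k$, so $|\psi_k|^2=(\kappa-1)^2+\kappa\,\mathbf 1^\top\pi^k$. Therefore

$$|\psi_k-\psi_{k-1}|^2=\chi_k\pi_k^k\le\pi_k^k\le\mathbf 1^\top\pi^k\le|\psi_k|^2/\kappa .\tag{10}$$

By the triangle inequality, each ratio $|\psi_{k-1}|/(\rho|\psi_k|)$ is at least one. The product of these ratios is $(\kappa-1)/(\rho^{n+1}|\psi_n|)$, which is bounded in $n$.

Fix $i$. We can therefore choose $j=j(n)$ so that the ratios for $k=j,\dots,j+i$ all tend to one as $n\to\infty$. Let $R=|\psi_{j+i}|/\sqrt\kappa$. For $k=j+i-l$ with $0\le l\le i$,

$$\frac{|\psi_k|-|\psi_{k-1}|}R\to\rho^l\qquad\text{and}\qquad\frac{|\psi_k|}{\sqrt\kappa R}\to\rho^l .$$

So every inequality in (10) is asymptotically tight for these $k$. In particular $\chi_k\to1$. Also, the entry of $\pi^{j+i}/R^2$ at index $j+i$ tends to one, and the sum of its other entries tends to zero.

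Let $s=p^{j+i}-p^{j-1}$. Then $|(s,0)|$ lies between $|\psi_{j+i}|-|\psi_{j-1}|$ and $\sum_{k=j}^{j+i}|\psi_k-\psi_{k-1}|$. Hence

$$|(s,0)|/R\to1+\rho+\dots+\rho^i=\sqrt\kappa\,(1-\rho^{i+1}).$$

On the other hand, $s$ vanishes below index $j$, and $\chi_k\le s_k\le1$ for $j\le k\le j+i$. Thus

$$|(s,0)|^2/R^2=(\pi^{j+i})^\top Ts/R^2\to\tau_i .$$

This proves (9).

*Step 3: A hard trajectory.* Let $G=1/\big((1-\rho)(2-\rho)\big)=\rho\kappa^{3/2}/(\kappa-1)$. From (9),

$$T_k-Y_k=2G\rho^k(1-\rho^k),\qquad 0\le T_k\le2\sqrt\kappa\,\rho^k .$$

Take the scalars $\sigma=1$, $u_0=1-\rho^n$, and $u_1=\dots=u_n=-G\rho^n/\kappa$. Then $v_0=\rho^n$, and for $1\le k\le n$,

$$-v_k=T_k-Y_k-\rho^nT_k+u_1\tau_{k-1}\ \ge\ 2\rho^k\big(G(1-\rho^k)-\sqrt\kappa\,\rho^n\big)-G\rho^n .$$

The right side is concave in $\rho^k\in[\rho^n,\rho]$. Checking the two endpoints shows that it is at least $(1-o(1))G\rho^n$ as $n\to\infty$.

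For large $n$, each $u_k$ is therefore the slope at $v_k$ of the nonnegative convex function $\phi(v)=\max\{u_0v,u_1v\}$. So (6) holds with $\phi_k=\phi(v_k)$, and $\lambda\ge(1-o(1))G^2\rho^{2n}/\kappa$. Then $\|\Delta\|^2\ge(1-o(1))\kappa\rho^{2n+2}$, and (8) completes the proof. ∎

### E. The Burn-In

*Lemma 4:* For a stable method, $T$ is analytic in $|z|<1$ and takes no value in $(-\infty,0]$ there.

*Proof:* Run the method with $\sigma=1$ on the scalar quadratic with minimizer $0$ and curvature $q+s(1-q)$, where $s\in[0,1]$. By (4), $(1-s+sT)\,y=Y$, and $y(z)$ is analytic in the disc by stability. The case $s=0$ shows that $Y$, and hence $T$, is analytic. If $T(z)\le0$, then $s=1/(1-T(z))$ gives $Y(z)=0$. By (5) this means $T(z)=\kappa$, a contradiction. ∎

*Lemma 5:* Let the method be stable. Let $z\in(0,1)$ satisfy $\Theta:=T(z)>2$ and $\sum_k\epsilon_kz^k<\infty$. Then for all $N\ge0$,

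$$\sum_{k>N}\epsilon_kz^k\ \ge\ \frac{|D(z)|}4\Big(1-\sqrt{2/\Theta}\Big)^N .\tag{11}$$

*Proof:* Let $\Omega$ exceed the left side. With $C$ the stability constant, choose $\eta>0$ so that $\sum_{k>N}(\epsilon_k+\eta)z^k+\eta C^2/(1-z)<\Omega$. For every $n>N$, the form

$$Q=\Omega\sigma^2-\sum_{k=N+1}^n\frac{z^ke_k^2}{\epsilon_k+\eta}-\eta\sum_{k=0}^nz^ku_k^2$$

is positive on trajectories with $\sigma\ne0$. Take $M$ from Lemma 2 with $\Lambda=0$.

Setting $(u,\sigma)=(h^0/2,1)$ in (7) gives $\omega_0\le4\Omega$. Setting $\sigma=0$ gives

$$|w|^2:=w^\top MTw\ \ge\sum_{k=N+1}^n\frac{z^k(Dw)_k^2}{\epsilon_k+\eta}+\eta\sum_{k=0}^nz^kw_k^2 ,\tag{12}$$

so $|\cdot|$ is a norm on $\mathbb R^{n+1}$.

Time invariance makes $\zeta=(1,z,\dots,z^n)^\top$ an approximate left eigenvector of $T$ and $D$. Indeed, $\zeta^\top Tw-\Theta\,\zeta^\top w=-\sum_iz^iw_i\sum_{l>n-i}T_lz^l$, and similarly for $D$. Both series converge at $z$. The Cauchy–Schwarz inequality, the last term of (12), and dominated convergence give numbers $\delta_n\to0$ such that, for all $w$,

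$$\big|\zeta^\top Tw-\Theta\,\zeta^\top w\big|\le\delta_n|w|,\qquad\big|\zeta^\top Dw-D(z)\,\zeta^\top w\big|\le\delta_n|w| .\tag{13}$$

Let $w^j\ge0$ solve $M_j^\top w^j=(z^j,\dots,z^n)^\top$, and put $s_j=|w^j|>0$. Then $s_j^2=\zeta^\top Tw^j$, so

$$s_j(s_j-\delta_n)\le\Theta\,\zeta^\top w^j\le s_j(s_j+\delta_n).\tag{14}$$

We show that $s_j$ starts large, decreases slowly, and ends small.

*Start.* We have $\zeta^\top h^0\ge1$ and $(h^0)^\top MTw^0=\omega_0w_0^0\ge0$. By (13) and the Cauchy–Schwarz inequality for $|\cdot|$,

$$\Theta-\delta_n\sqrt{\omega_0}\le\zeta^\top Th^0\le(w^0)^\top MTh^0+(h^0)^\top MTw^0\le2s_0\sqrt{\omega_0}.$$

Hence $s_0\ge\Theta/(4\sqrt\Omega)-\delta_n$.

*Decrease.* We have $w^j-w^{j+1}=w_j^jh^j$. Lemma 3 and (14) give

$$s_j-s_{j+1}\le w_j^j\sqrt{\omega_j}\le\sqrt{2\,\zeta^\top w^j}\le\sqrt{2/\Theta}\,(s_j+\delta_n).$$

Hence $s_N\ge(1-\sqrt{2/\Theta})^Ns_0-N\delta_n$.

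*End.* Since $D_0=0$, the vector $Dw^N$ vanishes at the indices up to $N$. So (12) gives $|\zeta^\top Dw^N|\le\sqrt\Omega\,s_N$. By (13) and (14),

$$|D(z)|\,(s_N-\delta_n)\le\Theta\,(\sqrt\Omega+\delta_n).$$

Combining the three bounds and letting $n\to\infty$ gives $4\Omega\ge|D(z)|(1-\sqrt{2/\Theta})^N$. ∎

*Proof of Theorem 3:* We may assume $\sum_k\epsilon_k<\infty$. Then $E$ is bounded on $[0,1)$, so (5) gives $D(z)\to\kappa-1$ as $z\uparrow1$.

On $f(y)=y^2/2$ with $\sigma=1$ we have $v=0$ and $e=E-DY/T$, which is also bounded on $[0,1)$. Hence $Y/T$ is bounded as $z\uparrow1$, and

$$1/T-q=(1-q)(1-z)\,Y/T\to0 .$$

Thus $T(z)\to\kappa$. Let $z\uparrow1$ in (11). ∎

*Proof of Corollary 1:* In (a), $\epsilon_k\le\exp(-(k-N)/b)$ for $k>N$, so $\sum_{k>N}\epsilon_k\le b$. Apply Theorem 3 and $-\ln(1-x)\le x/(1-x)$.

In (b) we may assume $N:=k_\epsilon\le\sqrt\kappa\ln\kappa$. Since $x_k=y_k$, the method is stable, $E=Y$, and $D=T-1$. For $k\ge N$, the bound $Y_k\le\epsilon$ gives $\tau_k\ge(1-\epsilon)\kappa$.

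By Lemma 4, $\sqrt T$ has positive real part in the disc and equals one at the origin. Carathéodory's lemma bounds its Taylor coefficients by two, so $|\tau_k|\le2(k+1)^2$. For $z=1-\kappa^{-1/2}(\ln\kappa)^{-4}$,

$$T(z)=(1-z)\sum_k\tau_kz^k\ge(1-\epsilon)\kappa z^N-2(1-z)N^3=(1-\epsilon-o(1))\kappa .$$

The left side of (11) is at most $\sqrt\kappa\,(\ln\kappa)^4$. Taking logarithms gives (b). ∎

## IV. Example

Take $\kappa=10^4$, as in the simulations of [1]. The following numbers come directly from the formulas above.

The TM method has $\epsilon_k=100\,(0.99)^k$. It needs 528 iterations to guarantee half the initial distance, while ITEM needs at most 138. By Theorem 2, no time-invariant query rule and no post-processing can lower the constant 100 asymptotically. If the rate is relaxed to $0.999$, the best constant valid for all $k\ge1$ is $9/0.999$, attained by TM($0.999$).

## V. Conclusion

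The factor $\sqrt\kappa$ in the TM bound is forced by time invariance. Among time-invariant methods, the TM method has the best rate and the best constant for that rate, and it is one endpoint of an explicit optimal trade-off curve. Its logarithmic burn-in is unavoidable for stable accelerated methods in this class.

One gap remains. At moderate accuracy, our lower bound on the burn-in is smaller than that of the TM method by a factor $\sqrt2$ to leading order. We have not determined the sharp coefficient.

## Appendix

*Proof of Lemma 2:* Let $\mathcal G$ be the compact convex set of Gram matrices of $(u_0,\dots,u_n,\sigma)$ with trace one. Let $\mathcal M$ be the convex set of matrices with nonpositive off-diagonal entries, nonnegative row and column sums, and total sum at least $\Lambda$. The function

$$F=Q-\sum_{i,j}M_{ij}\langle u_i,v_j\rangle$$

on $\mathcal G\times\mathcal M$ is affine in each argument.

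Fix a Gram matrix. Consider the linear program that maximizes $\Lambda\lambda$ over $\lambda\ge0$ and $\phi$, subject to

$$\lambda\le\phi_i,\qquad\phi_i\le\langle u_i,v_i\rangle,\qquad\phi_i-\phi_j\le\langle u_i,v_i-v_j\rangle .$$

Its dual minimizes $\sum M_{ij}\langle u_i,v_j\rangle$ over the nonempty set $\mathcal M$. The dual variables for the three constraints are $(M^\top\mathbf 1)_i$, $(M\mathbf 1)_i$, and $-M_{ij}$, respectively.

If the program is infeasible, then $\sup_{\mathcal M}F=\infty$. Otherwise an optimal $\phi$ defines a trajectory, which has $\sigma\ne0$ because the trace is one. Then $\sup_{\mathcal M}F=Q-\Lambda\min_k\phi_k>0$.

The function $\sup_{\mathcal M}F$ is lower semicontinuous, so its infimum over $\mathcal G$ is positive. By Sion's minimax theorem [12], some $M\in\mathcal M$ has $\min_{\mathcal G}F>0$. Adding a small positive multiple of the identity preserves this and makes $M$ a multiplier. Gram matrices of rank one give (7). ∎

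*Proof of Lemma 3:* For $t\ge0$, let $V_t=\{i:w_i>t\}$ and let $p=\max\{w-t\mathbf 1,0\}$ entrywise. For $i\in V_t$, the sign pattern of $M$ gives

$$(M_j^\top p)_i\le\big(M_j^\top(w-t\mathbf 1)\big)_i\le\zeta_i .$$

For $i\notin V_t$ it gives $(M_j^\top p)_i\le0$. Since $0\le(M_j^{-1})_{ij}\le1/\omega_j$,

$$w_j-t\le p_j\le\sum_{i\in V_t}(M_j^{-1})_{ij}\,\zeta_i\le\frac1{\omega_j}\sum_{i\in V_t}\zeta_i .$$

As $w\ge0$, integrating over $t$ yields

$$\zeta^\top w=\int_0^\infty\sum_{i\in V_t}\zeta_i\,dt\ \ge\ \omega_j\int_0^{w_j}(w_j-t)\,dt=\frac{\omega_jw_j^2}2 .\qquad∎$$

## References

[1] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, pp. 49–54, 2018.

[2] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, art. 101590, 2022.

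[3] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[4] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[5] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, vol. 199, pp. 557–594, 2023.

[6] H. Mohammadi, S. Samuelson, and M. R. Jovanović, "Transient growth of accelerated optimization algorithms," arXiv:2103.08017, 2021.

[7] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," arXiv:1605.03529, 2016.

[8] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, pp. 451–482, 2014.

[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, pp. 307–345, 2017.

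[10] B. Grimmer, S. Jo, and C. Park, "On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization," arXiv:2609.07671, 2026.

[11] S. Cyrus, B. Hu, B. Van Scoy, and L. Lessard, "A robust accelerated optimization algorithm for strongly convex functions," in *Proc. Amer. Control Conf.*, 2018.

[12] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
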